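# A short proof of strong convergence for a splitting method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Li proved strong convergence of a viscosity splitting method for a consistent system consisting of a monotone equilibrium problem, a monotone inclusion with an inverse-strongly monotone term, and a fixed point problem for a strict pseudocontraction. We give a short, self-contained proof under their hypotheses, except that their three conditions on consecutive parameters are not needed. The proof rests on an alternative satisfied by every step of the iteration. It uses no preliminary bound on the iterates, no asymptotic regularity of the whole sequence, and no auxiliary lemma on real sequences.

*Keywords:* Convex feasibility, viscosity approximation, forward-backward splitting, equilibrium problem, strict pseudocontraction.

*2020 MSC:* 47H05, 47J25, 90C33.

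## 1. Introduction

A convex feasibility problem asks for a point common to several closed convex sets. Often the sets are known only as the solution sets of other problems, so projecting onto them is impractical. Splitting methods work instead with the operators that define the sets, one at a time. The anchoring of Halpern [8] and its viscosity form, due to Moudafi [11], are standard ways to make such methods converge in norm.

Zhang and Li [16, Theorem 3.1] treat three sets in this way: the solutions of an equilibrium problem, the zeros of a sum of two monotone operators, and the fixed points of a strict pseudocontraction. Their proof bounds the iterates, compares resolvents at consecutive parameters, and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [13]. It then estimates the residuals one by one, identifies the weak cluster points, and applies a lemma on recursive inequalities.

The closest simpler approach that we know is based on Maingé's lemma [9]. See Aoyama, Kimura and Kohsaka [1], Aoyama and Kohsaka [2], and Aoyama and Toyoda [3] for general theorems on sequences of mappings. The proofs in [1, 3] do not compare consecutive parameters. They first bound the iterates. They then run a limiting argument twice, once along Maingé's indices and once along the whole sequence, and finish with Xu's lemma [14]. The two cases can be packaged into a scalar lemma, as by Saejung and Yotkaew [12]; a recent criterion of a similar kind is [4, Lemma 3.1]. To apply the general theorems to the method of [16], one must still verify their hypotheses for a composite mapping and account for the errors.

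Here we prove the theorem of Zhang and Li directly. At each step, either the distance to the intended limit $q$ contracts, up to the error, or the new iterate satisfies an inequality of the kind known for the implicit viscosity scheme [15]. That inequality supplies both a bound on the iterate and a bound on all the residuals. One weak limit and one induction then finish the proof. The only lemma is a description of the solution set, which also shows that this set is closed and convex.

Several ingredients are borrowed. Examining the steps at which the distance fails to decrease is Maingé's idea, and a version of (3.7) without its residual term occurs at those steps in the proof of [1, Lemma 4.4]. Dividing a residual by the anchoring weight is a known device in applications of Xu's lemma. Lemma 2.1 applies Minty's linearization [10], used for bifunctions in [6], together with the standard fact that the inverse-strongly monotone term is constant on the solution set (see [5]). The contribution is the arrangement of the argument around the alternative (3.6)–(3.7), which makes the other stages unnecessary.

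## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The data are those of [16].

**(H1)** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $u,v,w\in C$:

- (A1) $F(u,u)=0$;
- (A2) $F(u,v)+F(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$;
- (A4) $F(u,\cdot)$ is convex and lower semicontinuous.

**(H2)** The mapping $A:C\to H$ is inverse-strongly monotone with constant $\alpha>0$:
$$\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2,\qquad u,v\in C.$$
The operator $B:H\to2^H$ is maximal monotone, with domain $D(B)\subset C$.

**(H3)** The mapping $S:C\to H$ is a strict pseudocontraction with constant $\kappa\in[0,1)$:
$$\|Su-Sv\|^2\le\|u-v\|^2+\kappa\|(u-Su)-(v-Sv)\|^2,\qquad u,v\in C.$$

**(H4)** The set $\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)\cap EP(F)$ is nonempty, where
$$EP(F)=\{x\in C:F(x,v)\ge0\text{ for all }v\in C\}.$$

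Put $G=I-S$ and $\mu=(1-\kappa)/2$. Substituting $S=I-G$ in (H3) and expanding the square gives the equivalent form, going back to Browder and Petryshyn [7],
$$\langle Gu-Gv,u-v\rangle\ge\mu\|Gu-Gv\|^2,\qquad u,v\in C.\tag{2.1}$$

Besides Banach's contraction principle, we use only the following textbook facts [5]. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. If $u_n\to u$ and $v_n\rightharpoonup v$, then $\langle u_n,v_n\rangle\to\langle u,v\rangle$. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle u-P_Ku,x-P_Ku\rangle\le0$ for $u\in H$ and $x\in K$.

**Lemma 2.1.** *Assume (H1)–(H4). Then $A$ takes a single value $a$ on $\Omega$. A point $x\in C$ belongs to $\Omega$ if and only if, for every $v\in C$,*

- (a) $F(v,x)\le0$;
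- (b) $\langle b+a,v-x\rangle\ge0$ *for all* $b\in Bv$;
- (c) $\langle Av-a,v-x\rangle\ge\alpha\|Av-a\|^2$;
- (d) $\langle Gv,v-x\rangle\ge\mu\|Gv\|^2$.

*In particular, $\Omega$ is closed and convex.*

*Proof.* Fix $p\in\Omega$ and set $a=Ap$. If $x\in\Omega$, then $-Ax\in Bx$ and $-a\in Bp$, so (H2) gives
$$\alpha\|Ax-a\|^2\le\langle Ax-a,x-p\rangle\le0.$$
Thus $Ax=a$. Now (a)–(d) follow from (A2), (H2) and (2.1), applied to the pair $v,x$.

Conversely, assume (a)–(d). Taking $v=x$ in (c) and (d) gives $Ax=a$ and $Sx=x$. Since $D(B)\subset C$, condition (b) and maximality give $-a\in Bx$. For $v\in C$ and $0<t\le1$, put $v_t=tv+(1-t)x$. By (A1), (A4) and (a),
$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,x)\le tF(v_t,v).$$
Hence $F(x,v)\ge0$ by (A3), and $x\in\Omega$.

Finally, each inequality in (a)–(d) defines a closed convex set of points $x\in C$. □

## 3. Main results

**Theorem 3.1.** *Assume (H1)–(H4), and let $f:H\to H$ be a contraction with constant $\beta\in(0,1)$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$, let $r_n,s_n>0$, $\delta_n\in[0,1)$ and $e_n\in H$, and suppose that*

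- (i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (iii) $\liminf_n r_n>0$, $\ 0<s\le s_n\le s'<2\alpha$ *and* $\kappa\le\delta_n\le\delta<1$, *for some constants* $s,s',\delta$;
- (iv) $\sum_n\|e_n\|<\infty$.

*Let $x_1\in H$, and let the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}\subset C$ satisfy*
$$
\begin{cases}
F(z_n,v)+\dfrac1{r_n}\langle v-z_n,z_n-x_n\rangle\ge0\quad\text{for all }v\in C,\\[4pt]
y_n=(I+s_nB)^{-1}(z_n-s_nAz_n+e_n),\\[4pt]
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_ny_n+(1-\delta_n)Sy_n\big).
\end{cases}\tag{3.1}
$$
*Then $\{x_n\}$ converges strongly to the unique point $q$ with $q=P_\Omega f(q)$.*

*Proof.* By Lemma 2.1, $P_\Omega f$ is a well-defined contraction, so it has a unique fixed point $q$. Put $g=f(q)-q$. Then
$$\langle g,x-q\rangle\le0,\qquad x\in\Omega.\tag{3.2}$$
Write
$$a=Aq,\qquad \theta=1-\beta,\qquad d_n=\|x_n-q\|,\qquad w_n=y_n-(1-\delta_n)Gy_n,$$
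so that $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nw_n$. By (3.1) and (A2), there is $b_n\in By_n$ such that
$$r_nF(v,z_n)\le\langle v-z_n,z_n-x_n\rangle\quad(v\in C),\qquad z_n-y_n=s_n(Az_n+b_n)-e_n.\tag{3.3}$$

*Step 1: an alternative for each $n$.* Put $u_n=z_n-q-s_n(Az_n-a)$, so that $u_n+e_n=(y_n-q)+s_n(b_n+a)$. Expanding squares gives
$$
\begin{aligned}
\|z_n-q\|^2+\|x_n-z_n\|^2&\le d_n^2,\\
\|u_n\|^2+s_n(2\alpha-s_n)\|Az_n-a\|^2&\le\|z_n-q\|^2,\\
\|y_n-q\|^2+s_n^2\|b_n+a\|^2&\le\|u_n+e_n\|^2,\\
\|w_n-q\|^2+(1-\delta_n)(\delta_n-\kappa)\|Gy_n\|^2&\le\|y_n-q\|^2.
\end{aligned}
$$
The cross term in the first line is controlled by (3.3) with $v=q$, since $F(q,z_n)\ge0$. The other three lines use (c), (b) and (d) of Lemma 2.1, respectively, with $x=q$.

The first two lines give $\|u_n\|\le d_n$, whence $\|u_n+e_n\|^2\le\|u_n\|^2+2d_n\|e_n\|+\|e_n\|^2$. Adding the four lines and dropping the nonnegative term in $Gy_n$, we get
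$$\|w_n-q\|^2+E_n\le(d_n+\|e_n\|)^2,\tag{3.4}$$
where
$$E_n=\|x_n-z_n\|^2+s_n(2\alpha-s_n)\|Az_n-a\|^2+s_n^2\|b_n+a\|^2.$$

Next, take the inner product of
$$x_{n+1}-q=\alpha_ng+\alpha_n\big(f(x_n)-f(q)\big)+\beta_n(x_n-q)+\gamma_n(w_n-q)$$
with $2(x_{n+1}-q)$. The contraction property and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ yield
$$
\begin{aligned}
2d_{n+1}^2\le{}&2\alpha_n\langle g,x_{n+1}-q\rangle+\alpha_n\beta\,(d_n^2+d_{n+1}^2)\\
&+\beta_n\big(d_n^2+d_{n+1}^2-\|x_{n+1}-x_n\|^2\big)\\
&+\gamma_n\big(\|w_n-q\|^2+d_{n+1}^2-\|x_{n+1}-w_n\|^2\big).
\end{aligned}
$$
Set
$$R_n=\beta_n\|x_{n+1}-x_n\|^2+\gamma_n\|x_{n+1}-w_n\|^2+\gamma_nE_n\ge0.$$
Using (3.4) and $\alpha_n\beta+\beta_n+\gamma_n=1-\theta\alpha_n$, we obtain
$$\Big[d_{n+1}^2-(1-\theta\alpha_n)(d_n+\|e_n\|)^2\Big]+\Big[\theta\alpha_nd_{n+1}^2+R_n-2\alpha_n\langle g,x_{n+1}-q\rangle\Big]\le0.\tag{3.5}$$
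At least one bracket is nonpositive. Thus, with $\rho_n=\sqrt{1-\theta\alpha_n}<1$, every $n$ satisfies
$$d_{n+1}\le\rho_nd_n+\|e_n\|\tag{3.6}$$
or
$$\theta d_{n+1}^2+\frac{R_n}{\alpha_n}\le2\langle g,x_{n+1}-q\rangle.\tag{3.7}$$

*Step 2: for each $\varepsilon>0$, only finitely many $n$ satisfy both (3.7) and $d_{n+1}>\varepsilon$.* Suppose there are infinitely many. For these $n$, (3.7) and the Cauchy–Schwarz inequality give
$$d_{n+1}\le\frac{2\|g\|}{\theta},\qquad R_n\le\frac{4\|g\|^2}{\theta}\,\alpha_n.$$
Hence, along a subsequence of them, $x_{n+1}\rightharpoonup x$ for some $x\in H$, and $R_n\to0$. All limits in this step are taken along that subsequence.

By (i)–(iii), the coefficients of the five squares in $R_n$ are bounded away from zero. Therefore
$$x_{n+1}-x_n\to0,\quad x_{n+1}-w_n\to0,\quad x_n-z_n\to0,\quad Az_n\to a,\quad b_n\to-a.$$
Now (3.3) gives $z_n-y_n\to0$, and so $Gy_n=(y_n-w_n)/(1-\delta_n)\to0$. Both $z_n$ and $y_n$ converge weakly to $x$, so $x\in C$.

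Fix $v\in C$. By (3.3), (H2) and (2.1),
$$
\begin{aligned}
F(v,z_n)&\le r_n^{-1}\langle v-z_n,z_n-x_n\rangle,\\
\langle b-b_n,v-y_n\rangle&\ge0\qquad(b\in Bv),\\
\langle Av-Az_n,v-z_n\rangle&\ge\alpha\|Av-Az_n\|^2,\\
\langle Gv-Gy_n,v-y_n\rangle&\ge\mu\|Gv-Gy_n\|^2.
\end{aligned}
$$
In the limit these become (a)–(d) of Lemma 2.1; for the first we use (A4) and $\liminf_n r_n>0$. Thus $x\in\Omega$. But then (3.7) and (3.2) give $\theta\varepsilon^2\le2\langle g,x-q\rangle\le0$, a contradiction.

*Step 3: conclusion.* Fix $\varepsilon>0$. By Steps 1 and 2 and (iv), there is $m$ such that $\sum_{k\ge m}\|e_k\|\le\varepsilon$ and
$$d_{n+1}\le\max\{\varepsilon,\ \rho_nd_n+\|e_n\|\},\qquad n\ge m.$$
By induction,
$$d_n\le\varepsilon+d_m\prod_{k=m}^{n-1}\rho_k+\sum_{k=m}^{n-1}\|e_k\|,\qquad n\ge m.$$
The product tends to zero, because $\rho_k\le\exp(-\theta\alpha_k/2)$ and $\sum_k\alpha_k=\infty$. Hence $\limsup_n d_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to q$. □

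**Remark 3.2.** Theorem 3.1 contains [16, Theorem 3.1], which assumes in addition that $r_{n+1}-r_n$, $s_{n+1}-s_n$ and $\delta_{n+1}-\delta_n$ tend to zero. That such conditions can be dropped is in keeping with [1, 2, 3]. As in [16], the statement concerns sequences satisfying (3.1). They exist for every $x_1$, since the first relation is solvable by [6] and the resolvent in the second is defined on all of $H$ by [10]. The convergence proof uses only the relations (3.1) themselves.

The normal cone operator $N_C$ is maximal monotone with domain $C$, and its resolvents equal $P_C$. The zeros of $A+N_C$ form the set
$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\text{ for all }v\in C\}.$$
The choice $B=N_C$ therefore gives the following case.

**Corollary 3.3.** *Let $F$, $A$, $S$, $f$, the parameters and the errors be as in Theorem 3.1, and suppose that $\Omega=\operatorname{Fix}(S)\cap VI(C,A)\cap EP(F)$ is nonempty. If the second line of (3.1) is replaced by $y_n=P_C(z_n-s_nAz_n+e_n)$, then $\{x_n\}$ converges strongly to the unique point $q$ with $q=P_\Omega f(q)$.*
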